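# A 1/e Law for the Optimality Conditions of the ℓ₂-ℓ₀ Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A necessary optimality condition for ℓ₀-regularized least squares is useful insofar as it discards local minimizers. We ask what proportion it is guaranteed to discard when the matrix is well conditioned but the data and the penalty parameter are arbitrary. We answer this question asymptotically, for sparse supports and under a restricted isometry property with any fixed constant. In the worst case, L-stationarity keeps almost every strict local minimizer. The CEL0 relaxation and partial support coordinate-wise optimality keep a proportion 1/e. Optimality with respect to all single insertions and deletions keeps a vanishing proportion. One family of problems attains these four values simultaneously. Finally, for matrices with few rows, such as those of compressed sensing, the CEL0 relaxation discards almost every sparse local minimizer, whatever the data and the penalty parameter.

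**Keywords** ℓ₀-regularized least-squares · CEL0 · Optimality conditions · Restricted isometry property · Anti-concentration

## 1 Introduction

Sparse approximation of a vector $\mathbf y\in\mathbb R^M$ by the columns of $\mathbf A\in\mathbb R^{M\times N}$ is commonly formulated as the minimization of

$$F_0(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2+\lambda\|\mathbf x\|_0,\qquad\lambda>0.\tag{1}$$

For generic $\mathbf y$, every set of linearly independent columns supports a strict local minimizer of $F_0$ [8]. Algorithms therefore aim at stronger necessary conditions, which Soubies, Blanc-Féraud and Aubert [13] ordered by inclusion. An inclusion does not say how much stronger one condition is than another. We study the following question: *if $\mathbf A$ is well conditioned, and $\mathbf y$ and $\lambda$ are as unfavorable as possible, what proportion of the local minimizers passes each test?*

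### 1.1 Counting Local Minimizers: A Brief Literature Review

In [13, Section 5], the points satisfying each condition are counted numerically for $5\times10$ matrices, and described exactly for very small and very large $\lambda$. Intermediate values of $\lambda$ are left open, with the observation that matrices with good restricted isometry constants behave better.

Under such isometry hypotheses, a sparse critical point of an exact relaxation is the only sparse one if its entries and residual correlations stay away from the threshold [2,3,9]. This gap condition is a hypothesis on the data, and these results give no count when it fails. The interval of values of $\lambda$ for which a given minimizer survives relaxation is computed in [5].

On the combinatorial side, Spink [15] proved that a quadratic function on $\{0,1\}^N$ has at most $\binom{N}{\lfloor N/2\rfloor}$ strict local extrema. However, the least-squares error is a rational function of high degree in the indicator of the support. Neither Spink's theorem nor sensitivity bounds for low-degree threshold functions [4,10] cover it. We know of no earlier nontrivial bound on the surviving proportion that is uniform in $\mathbf y$ and $\lambda$.

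### 1.2 Contributions and Roadmap

We recall four optimality conditions in Section 2 and define their survival rate in Section 3. Our contributions, summarized in Table 1, are the following.

- We bound the rates of CEL0 and of partial support coordinate-wise optimality by $1/e+o(1)$, and show that testing all insertions and deletions gives a vanishing rate (Section 4.1).
- We construct problems that attain these bounds, and on which L-stationarity discards almost nothing (Section 4.2).
- We show that the rate of CEL0 vanishes when $\mathbf A$ has few rows (Section 4.3).

The constant $1/e$ comes from the Poisson-type Littlewood–Offord inequality of Fox, Kwan and Sauermann [6], which concerns linear forms. Most of our work consists in reducing a nonlinear problem to a robust version of that inequality.

**Table 1** Worst-case limit of the survival rate at sparsity $k$.

| Condition | Any $M$ | $M=o(\min\{N,k^2\})$ |
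|---|---|---|
| L-stationarity | $1$ | not determined here |
| Strict local optimality for CEL0 | $1/e$ | $0$ |
| Partial support coordinate-wise optimality | $1/e$ | $0$ |
| All insertions and deletions (SBR) | $0$ | $0$ |

### 1.3 Notations

Let $\mathbb I_N=\{1,\dots,N\}$. The columns $\mathbf a_i$ of $\mathbf A$ have unit norm, and $G_{ij}=\langle\mathbf a_i,\mathbf a_j\rangle$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ as $S+i$ and $S-i$. Let $\mathbf P_S^\perp$ be the projector onto the orthogonal complement of the range of $\mathbf A_S$, and set

$$c_i(S)=\langle\mathbf a_i,\mathbf P_S^\perp\mathbf y\rangle,\qquad R_{ij}(S)=\langle\mathbf a_i,\mathbf P_S^\perp\mathbf a_j\rangle,\qquad d_i(S)=R_{ii}(S)\le1.$$

When $\mathbf A_S$ has full column rank, $\mathbf x(S)$ is the least-squares solution supported in $S$. A *$p$-random subset* contains each index independently with probability $p$.

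## 2 Necessary Optimality Conditions: Definitions and Known Relationships

The set $\mathcal S_0$ of strict local minimizers of $F_0$ consists of the vectors $\mathbf x(S)$ [8]. Distinct elements thus have distinct supports. We consider four subsets of $\mathcal S_0$.

**Definition 1** Let $\mathbf x\in\mathcal S_0$ have support $S$. Below, $i$ ranges over $S$ and $j$ over its complement.

1. For $L\ge\|\mathbf A\|^2$, $\mathbf x\in\mathcal S_{\rm L}$ if $|x_i|\ge\sqrt{2\lambda/L}$ and $|c_j(S)|\le\sqrt{2\lambda L}$ for all $i,j$.
2. $\mathbf x\in\tilde{\mathcal S}$ if $|x_i|>\sqrt{2\lambda}$ and $|c_j(S)|<\sqrt{2\lambda}$ for all $i,j$.
3. Choose $i$ minimizing $|x_i|$ and $j$ maximizing $|c_j(S)|$. Then $\mathbf x\in\mathcal S_{\rm CW}$ if none of the least-squares fits on $S-i$, $S+j$ and $S-i+j$ lowers $F_0$. Only the insertion is tested if $S=\emptyset$, and only the deletion if $\#S=\min\{M,N\}$.
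4. $\mathbf x\in\mathcal S_{\rm SBR}$ if no least-squares fit on a set $S-i$ or $S+j$ lowers $F_0$.

The first condition is L-stationarity [13, Lemma 2]. By [13, Proposition 1 and Theorem 3], the second characterizes the strict local minimizers of the CEL0 relaxation [12],

$$\tilde F(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2+\sum_{i=1}^N\Big(\lambda-\tfrac12\big(\sqrt{2\lambda}-|x_i|\big)_+^2\Big).$$

Up to ties, it is also the condition reached by coordinate descent [7]. The third is partial support coordinate-wise (CW) optimality [1,13]. The fourth is the stopping rule of the single best replacement (SBR) algorithm [14].

Fix $\kappa>1$. We use two assumptions, which involve an integer $k\le N/2$.

**Assumption 1** *Every $\mathbf u$ with $\|\mathbf u\|_0\le2k$ satisfies $\kappa^{-1}\|\mathbf u\|^2\le\|\mathbf A\mathbf u\|^2\le\kappa\|\mathbf u\|^2$.*

**Assumption 2** *For $\#S<2k$, $j\notin S$ and $n\in\{0,1,2\}$, we have $2\lambda\ne c_j(S)^2/d_j(S)^n$.*

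The constant $\kappa$ need not be close to $1$. Assumption 2 excludes finitely many values of $\lambda$. Some such exclusion is needed for the last two conditions: if $\mathbf A=\mathbf I$ and all $y_i=\sqrt{2\lambda}$, every support passes both.

The next result is [13, Theorem 6 and Section 7]. We repeat the argument because our hypothesis on $\mathbf A$ is different.

**Proposition 1** *Under Assumptions 1 and 2, every $\mathbf x\in\mathcal S_{\rm CW}\cup\mathcal S_{\rm SBR}$ with $\|\mathbf x\|_0<2k$ belongs to $\tilde{\mathcal S}$.*

*Proof.* Inserting $j$ and deleting $i$ change $F_0$ by at most

$$\lambda-\frac{c_j(S)^2}{2d_j(S)}\qquad\text{and}\qquad\frac{c_i(S-i)^2}{2d_i(S-i)}-\lambda=\frac{d_i(S-i)\,x_i^2}{2}-\lambda,\tag{2}$$

respectively. Both quantities are nonnegative for the extremal indices $i$ and $j$. Hence $\max_j|c_j(S)|\le\sqrt{2\lambda}\le\min_i|x_i|$, and Assumption 2 makes the inequalities strict. □

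## 3 The Survival Rate of a Condition

**Definition 2 (Survival rate)** Let $p=k/N$. The survival rate of $\mathcal S\subseteq\mathcal S_0$ at sparsity $k$ is

$$\pi_k(\mathcal S)=\sum_{\mathbf x\in\mathcal S}p^{\|\mathbf x\|_0}(1-p)^{N-\|\mathbf x\|_0}.$$

This is the probability that a $p$-random subset of $\mathbb I_N$ is the support of a point of $\mathcal S$. Equivalently, it is the proportion of surviving supports of size $n$, averaged with binomial weights that concentrate on $n=k+O(\sqrt k)$.

Throughout, we consider an arbitrary sequence of problems $(\mathbf A,\mathbf y,\lambda)$ with

$$\kappa\text{ fixed},\qquad k\to\infty,\qquad p=k/N\to0.$$

Since the sequence is arbitrary, our upper bounds are uniform in $\mathbf A$, $\mathbf y$ and $\lambda$. The letter $C$ denotes constants that depend only on $\kappa$. Under Assumption 1 and for generic $\mathbf y$, we have $\pi_k(\mathcal S_0)\to1$.

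*Remark 1* Both the average over neighboring sizes and the upper isometry bound are needed. Take $2\lambda=1$, $G_{ij}=\gamma\in(0,1)$ for $i\ne j$, and $\langle\mathbf a_i,\mathbf y\rangle=b>0$ for all $i$. A support of size $0<n<N$ survives in $\tilde{\mathcal S}$ exactly when

$$1<\frac{b}{1+\gamma(n-1)}<\frac1{1-\gamma}.$$

For small $\gamma$, Assumption 1 holds and all supports of one prescribed size can survive. For $\gamma=1/2$ and $b=3k/4$, the lower isometry bound holds with $\kappa=2$, but $\pi_k(\tilde{\mathcal S})\to1$.

## 4 Worst-Case Survival Rates

### 4.1 Upper Bounds

The proofs of the next two theorems are given in Appendices B and C.

**Theorem 1 (The $1/e$ bound)** *Under Assumption 1,*

$$\limsup\pi_k(\tilde{\mathcal S})\le1/e.$$

*Under Assumptions 1 and 2, the same bound holds for $\mathcal S_{\rm CW}$.*

**Theorem 2 (All insertions and deletions)** *Under Assumptions 1 and 2, $\pi_k(\mathcal S_{\rm SBR})\le C(k^{-1/8}+p)$ for large $k$.*

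The idea behind Theorem 1 is as follows. If a positive proportion of the supports survives, then a typical index $j$ must be acceptable both inside and outside the support. This pins $|c_j|$ very close to $\sqrt{2\lambda}$. Such pinning is unlikely when $c_j$ is influenced by many columns. When it is influenced by a few, their contribution behaves like a compound Poisson sum. Such a sum is nontrivial and hits a prescribed value with probability at most $1/e$.

### 4.2 Sharpness

**Theorem 3 (Attainment)** *For every $\kappa>1$ and all sequences $k\to\infty$, $N/k\to\infty$, there are problems satisfying Assumptions 1 and 2, with $M\le\min\{N,Ck^5\log N\}$, such that*

$$\pi_k(\mathcal S_{\rm L})\to1,\qquad\pi_k(\tilde{\mathcal S})\to\frac1e,\qquad\pi_k(\mathcal S_{\rm CW})\to\frac1e,\qquad\pi_k(\mathcal S_{\rm SBR})\to0.$$

*The first limit holds for every choice of $L\ge\|\mathbf A\|^2$.*

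The construction, given in Appendix D, has about $N/k$ special columns. Almost every support containing exactly one of them survives. In particular, no isometry constant $\kappa>1$ gives a better bound than $1/e$.

### 4.3 Matrices with Few Rows

The extremal problems can be highly underdetermined, but they need many more than $k$ rows. The following result is proved in Appendix E.

**Theorem 4 (Few rows)** *Under Assumption 1, if $M/N\to0$ and $M/k^2\to0$, then $\pi_k(\tilde{\mathcal S})\to0$. If Assumption 2 also holds, then $\pi_k(\mathcal S_{\rm CW})\to0$.*

This covers every restricted isometry matrix with the usual $M=O(k\log(N/k))$ rows, provided that $\log N=o(k)$.

## 5 Discussion

*Partial versus Full Tests* Partial support CW optimality is stronger than strict local optimality for $\tilde F$, and keeps fewer points in the experiments of [13]. Yet the two conditions have the same worst case. In Appendix D, a single column attracts the selection rule and hides the profitable insertions. Testing every insertion and deletion brings the rate down to zero, without any swap.

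*Limitations* The results are asymptotic, and a vanishing proportion can still represent exponentially many points. We have not located the number of rows, between the orders $k^2$ and $k^5\log N$, at which a positive rate becomes possible for large $N$. We also do not claim that the exponent $1/8$ in Theorem 2 is optimal.

## Appendices

We rescale $\mathbf y$ so that $2\lambda=1$, and take $k$ large. We write $\omega$ for a $p$-random subset of $\mathbb I_N$. Chernoff's bound gives $\mathbb P(\#\omega>3k/2)\le e^{-k/C}$. For a $p$-random subset of any ground set, and any function $F$,

$$\mathbb E\sum_{i\in\omega}F(\omega-i,i)=\frac p{1-p}\,\mathbb E\sum_{i\notin\omega}F(\omega,i).\tag{3}$$

Given $j\notin S$, we set $\rho_j(S)=\|\mathbf A_S^\top\mathbf a_j\|$. We let $\boldsymbol\beta(S)=\mathbf G_{SS}^{-1}\mathbf A_S^\top\mathbf a_j$ be the regression coefficients of $\mathbf a_j$ on $S$. We drop $j$ and $S$ when they are clear.

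Finally, $\psi$ is a fixed odd Lipschitz function. On $[0,\infty)$ it takes values in $[0,1]$, equals $1$ on $[1/(2\kappa),3\kappa]$, and vanishes outside $(1/(4\kappa),4\kappa)$.

## A Preliminary Lemmas

**Lemma 1** *Let Assumption 1 hold, $\#S\le2k$ and $j\notin S$.*

1. *For every $I\subseteq\mathbb I_N$ and every $\mathbf v$, $\ \sum_{l\in I}\langle\mathbf a_l,\mathbf v\rangle^2\le\kappa\lceil\#I/(2k)\rceil\,\|\mathbf v\|^2$.*
2. *If $S$ is the disjoint union of $T$ and $I$, then $\mathbf R_{II}(T)$ has spectrum in $[1/\kappa,\kappa]$. Moreover, for every $i$,*
$$c_i(T)=c_i(S)+\sum_{l\in I}R_{il}(T)x_l(S),\qquad R_{ij}(T)=R_{ij}(S)+\sum_{l\in I}R_{il}(T)\beta_l(S).\tag{4}$$
*In particular, for $l\in S$, we have $d_l(S-l)\ge1/\kappa$ and*
$$c_l(S-l)=d_l(S-l)\,x_l(S),\qquad R_{jl}(S-l)=d_l(S-l)\,\beta_l(S).\tag{5}$$
3. *$\|\boldsymbol\beta\|\le\kappa\rho\le\kappa^{3/2}$, and $\ \rho^2/\kappa\le\sum_{l\in S}G_{jl}\beta_l=1-d_j(S)\le\kappa\rho^2$.*
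4. *For distinct $l,m\in S$, put $r_{lm}=R_{lm}(S-l-m)$. Then $\sum_{l\in S-m}r_{lm}^2\le\kappa^2$.*
5. *Let $T=S-l-m$. Suppose that $\psi(c_l(T))$ and $\psi(c_l(T+m))$ are not both zero, and likewise with $l$ and $m$ exchanged. Then $|\psi(c_l(T+m))-\psi(c_l(T))|\le C|r_{lm}|$.*

*Proof.* For point 1, split $I$ into sets of size at most $2k$.

For point 2, the Schur complement $\mathbf R_{II}(T)$ is the inverse of the $I\times I$ block of $\boldsymbol\Gamma=\mathbf G_{SS}^{-1}$. To get (4), apply $\mathbf P_T^\perp$ to $\mathbf y=\mathbf P_S^\perp\mathbf y+\mathbf A\mathbf x(S)$, and to the same decomposition of $\mathbf a_j$. Taking $I=\{l\}$ and $i=l$ gives (5).

Point 3 follows from point 1 and the spectral bounds on $\boldsymbol\Gamma$.

For point 4, take $I=\{l,m\}$. Then $|r_{lm}|=|\Gamma_{lm}|\det\mathbf R_{II}(T)\le|\Gamma_{lm}|$, and $\|\boldsymbol\Gamma\|\le\kappa$.

For point 5, write $\mathbf x=\mathbf x(S)$. By (4),

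$$c_l(T)=d_l(T)x_l+r_{lm}x_m,\qquad c_m(T)=r_{lm}x_l+d_m(T)x_m.$$

By (5) and the hypothesis, one of $|c_l(T)|,|x_l|$ and one of $|c_m(T)|,|x_m|$ are at most $4\kappa^2$. In each of the four cases, point 2 gives $|x_l|,|x_m|\le C$. We conclude with $c_l(T)-c_l(T+m)=r_{lm}c_m(T)/d_m(T)$, which is $O(|r_{lm}|)$ because $|c_m(T)|\le|x_l|+|x_m|$. □

The next lemma is the integration by parts formula of discrete Malliavin calculus [11]. A similar computation is used in [4] to bound average sensitivity.

**Lemma 2** *Let $T$ be a $p$-random subset of a finite set, with $p\le1/2$. Let $f$ be a function of subsets, and let each $u_l$ be a function of the subsets that avoid $l$. Put $\Delta_{lm}(S)=u_l(S-l)-u_l(S-l-m)$ and*

$$V(S)=\sum_{l\in S}u_l(S-l)^2+\sum_{l,m\in S,\ l\ne m}|\Delta_{lm}(S)\Delta_{ml}(S)|.$$

*Then*

$$\Big|\mathbb E\sum_{l\in T}u_l(T-l)\big(f(T-l)-f(T)\big)\Big|\le2\|f\|_\infty\sqrt{\mathbb EV(T)}.$$

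*Proof.* Let $Z=\sum_l(\mathbb 1_{l\in T}-p)\,u_l(T-l)$. Averaging over the membership of $l$ shows that the expectation on the left is $-\mathbb E[f(T)Z]/(1-p)$. Averaging over the memberships of $l$ and $m$ gives

$$\mathbb EZ^2=(1-p)\,\mathbb E\sum_{l\in T}u_l(T-l)^2+(1-p)^2\,\mathbb E\sum_{l,m\in T,\ l\ne m}\Delta_{lm}\Delta_{ml}\le\mathbb EV(T).$$

The Cauchy–Schwarz inequality completes the proof. □

We next give a robust version of [6, Theorem 1.8]. Its proof adapts the induction of [6, Lemma 3.4].

**Lemma 3** *Let $U$ be a $p$-random subset of a finite set $H$. For all reals $t$ and $(g_h)_{h\in H}$,*

$$\mathbb P\Big(\Big|\sum_{h\in U}g_h-t\Big|<5^{-\#U-1}\max\big\{|t|,\ |g_h|\ (h\in U)\big\}\Big)\le\frac1{e(1-p)}.$$

*Proof.* We use induction on $n=\#H$. The event is empty if $n=0$.

Suppose first that $|t-g_h|<|t|/4$ for all $h$. The event then implies $|\sum_Ug_h-t|<|t|/4$, and hence $\#U=1$. This has probability $np(1-p)^{n-1}\le1/(e(1-p))$.

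Otherwise, some $h$ satisfies $|t-g_h|\ge|t|/4$, so that $\max\{|t|,|g_h|\}\le5|t-g_h|$. Given $h\notin U$, the event is the corresponding event for $H-h$ and $t$. Given $h\in U$, it implies the corresponding event for $H-h$ and $t-g_h$. The induction hypothesis applies in both cases. □

From now on, the *random pair* $(j,T)$ consists of a uniform index $j\in\mathbb I_N$ and a $p$-random subset $T$ of $\mathbb I_N-j$.

**Lemma 4**

1. *For every family $\mathcal A$ of supports, $|\mathbb P(T+j\in\mathcal A)-\mathbb P(\omega\in\mathcal A)|\le k^{-1/2}$.*
2. *Let a set $J(S)\subseteq\mathbb I_N\setminus S$ be given for each $S$. Suppose that, for every fixed $j$,*
$$\mathbb E\,\#\{i\in T:\ i,j\in J(T-i)\}\le D.$$
*Then $\mathbb P(j\in J(T))\le2\sqrt{(D+1)/k}$.*

*Proof.* We have $\mathbb P(T+j=S)=\mathbb P(\omega=S)\,\#S/k$, and $\mathbb E|\#\omega/k-1|\le k^{-1/2}$. This gives point 1.

By (3), the expected number of ordered pairs of distinct elements of $J(\omega)$ is at most $ND/p$. Hence $\mathbb E(\#J(\omega))^2\le N^2(D+1)/k$. Point 2 follows because $\mathbb P(j\in J(T))=\mathbb E\,\#J(\omega)/(N(1-p))$. □

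## B Proof of Theorem 1

By Proposition 1, it suffices to treat $\tilde{\mathcal S}$. Call $S$ *stable* if $\#S\le3k/2$ and $S$ is the support of a point of $\tilde{\mathcal S}$.

### B.1 The Amplitudes Are Bounded

Let $\mathcal F$ be the family of stable sets $S$ with $|c_i(S-i)|<2$ for all $i\in S$. For these sets, $1<|x_i(S)|<2\kappa$. We claim that

$$\mathbb P(\omega\text{ is stable and }\omega\notin\mathcal F)\le Cp.\tag{6}$$

Fix $S$, and let $I(S)$ be the set of $i\notin S$ such that $S+i$ is stable and $|c_i(S)|\ge2$. If it is nonempty, choose $i\in I(S)$ minimizing $|c_i(S)|$. For any other $l\in I(S)$, (4) and (5) give

$$1>|c_l(S+i)|\ge|c_l(S)|\big(1-\kappa|R_{li}(S)|\big).$$

Thus $|R_{li}(S)|>1/(2\kappa)$. Lemma 1.1, applied to $\mathbf v=\mathbf P_S^\perp\mathbf a_i$, yields $\#I(S)\le C$ for large $k$. By (3), the probability in (6) is at most $\frac p{1-p}\mathbb E\,\#I(\omega)\le Cp$.

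### B.2 A Typical Column Is Almost Orthogonal to a Typical Support

Put $\sigma_j^2=p\sum_{l\ne j}G_{jl}^2=\mathbb E[\rho_j(T)^2\mid j]$. Lemma 1.1 gives $\sigma_j^2\le\kappa$. We claim that

$$\mathbb E\,\rho_j(T)^2\to0.\tag{7}$$

Take independent uniform signs $\epsilon_l$, and set $\mathbf v=\sum_{l\in\omega}\epsilon_l\mathbf a_l$ and $Y_j=\sum_{l\in\omega-j}\epsilon_lG_{jl}$. If $\#\omega\le2k$, then $\|\mathbf v\|^2\le2k\kappa$. By Lemma 1.1, fewer than $2k$ indices then satisfy $|\langle\mathbf a_j,\mathbf v\rangle|>\kappa$. Therefore

$$\frac1N\sum_j\mathbb P(|Y_j|>\kappa+1)\le2p+e^{-k/C}\to0.\tag{8}$$

The $2k$ largest numbers $G_{jl}^2$, $l\ne j$, sum to at most $\kappa$, and the others are at most $\kappa/(2k)$. Hence

$$p\sum_{l\ne j}|G_{jl}|^3\le p\kappa+\kappa\sqrt{\kappa/(2k)}\to0.$$

Fix $\eta>0$. The variable $Y_j$ is a sum of independent centered terms and has variance $\sigma_j^2$. By the Berry–Esseen theorem, $\mathbb P(|Y_j|>\kappa+1)$ is bounded below by a positive constant, uniformly over the $j$ with $\sigma_j\ge\eta$. By (8), there are $o(N)$ such indices. This proves (7).

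### B.3 The Correlation Is Pinned at the Threshold

Fix $0<\delta\le1/(4\kappa^2)$. Let $E_\delta$ be the event that

$$\#T\le\tfrac32k,\qquad\tfrac12\le|x_l(T)|\le3\kappa\ \ (l\in T),\qquad\rho_j(T)\le\delta,\qquad\big||c_j(T)|-1\big|<\delta\rho_j(T).$$

We claim that

$$\pi_k(\tilde{\mathcal S})\le\mathbb P(E_\delta)+o(1).\tag{9}$$

We apply Lemma 4.2 to

$$J(S)=\{j\notin S:\ S+j\in\mathcal F,\ |c_j(S)|\ge1+\delta\rho_j(S)\}.$$

If $i\in T$ and $i,j\in J(T-i)$, then $T\in\mathcal F$, and so $|c_j(T)|<1$. Consequently,

$$\delta\rho_j(T-i)<|c_j(T-i)-c_j(T)|=|\beta_i(T)\,c_i(T-i)|\le2|\beta_i(T)|.$$

All but at most one $i\in T$ satisfy $\rho_j(T-i)^2\ge\rho_j(T)^2/2$. By Lemma 1.3, at most $1+8\kappa^2/\delta^2$ indices $i$ satisfy the last display. Hence $\mathbb P(j\in J(T))\to0$.

By (6), (7) and Lemma 4.1, $\pi_k(\tilde{\mathcal S})$ is therefore, up to $o(1)$, the probability that

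$$T+j\in\mathcal F,\qquad\rho_j(T)\le\delta/\kappa,\qquad|c_j(T)|<1+\delta\rho_j(T).$$

On this event, $|c_j(T)|>d_j(T)\ge1-\kappa\rho^2\ge1-\delta\rho$. Moreover,

$$x_l(T)=x_l(T+j)+\beta_l(T)\,x_j(T+j),$$

and the last term has modulus at most $2\kappa^2\delta\le1/2$. Thus $E_\delta$ holds, which proves (9).

We now fix $j$ and $\theta\in(0,1)$, and take $\delta\le\theta$. Call $T$ *diffuse* if

$$\sum_{l\in T,\ |\beta_l|\le\theta\rho}\beta_l^2\ \ge\ \frac{\rho^2}{4\kappa^2}.$$

The estimates of Sections B.4 and B.5 are uniform in $j$.

### B.4 Diffuse Supports

We show that

$$\mathbb P(E_\delta,\ T\text{ diffuse})\le C\theta.\tag{10}$$

We use Lemma 2 on $\mathbb I_N-j$, with

$$u_l(S)=\frac{R_{jl}(S)}{\rho(S+l)}\,\psi(c_l(S)).$$

We set $u_l(S)=0$ if $\#S\ge2k$ or $\rho(S+l)=0$. By (5) and Lemma 1.3, every $S$ satisfies

$$\sum_{l\in S}u_l(S-l)^2\le\kappa^2.\tag{11}$$

*Bound on $V$.* Let $\#S\le2k$ and $\rho=\rho(S)$. If $\rho=0$, then $V(S)=0$. Otherwise, put $S'=S-l-m$ and decompose

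$$\begin{aligned}\Delta_{lm}={}&\frac{R_{jl}(S-l)}{\rho}\big(\psi(c_l(S-l))-\psi(c_l(S'))\big)\\&+\frac{R_{jl}(S-l)-R_{jl}(S')}{\rho}\,\psi(c_l(S'))-\Big(1-\frac{\rho(S-m)}\rho\Big)u_l(S').\end{aligned}$$

By (4) and (5),

$$R_{jl}(S')-R_{jl}(S-l)=\frac{r_{lm}R_{jm}(S')}{d_m(S')},\qquad|R_{jm}(S')|\le|\beta_l|+|\beta_m|.\tag{12}$$

Also, $0\le1-\rho(S-m)/\rho\le G_{jm}^2/\rho^2$. If $\Delta_{lm}\Delta_{ml}\ne0$, Lemma 1.5 applies, and we obtain

$$|\Delta_{lm}|\le e_{lm}:=C|r_{lm}|\frac{|\beta_l|+|\beta_m|}{\rho}+\frac{G_{jm}^2}{\rho^2}|u_l(S')|.$$

Lemma 1.3, Lemma 1.4 and (11), the last applied to $S-m$, give $\sum_{l\ne m}e_{lm}^2\le C$. Hence $V(S)\le C$.

For $\#S=2k+1$ we have $V(S)\le Ck^2$, and $V$ vanishes on larger sets. By Chernoff's bound, $\mathbb EV(T)\le C$.

*The test function.* Fix $s\in\{-1,1\}$. Put $\tau=(1+3\kappa)\theta$ and $\varphi(t)=\max\{-\tau,\min\{t,\tau\}\}$, and define

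$$f(S)=\varphi\Big(\frac{c_j(S)-s}{\rho(S)}\Big).$$

If $\rho(S)=0$, we set $f(S)=\tau\operatorname{sign}(c_j(S)-s)$.

Let $\#S\le2k$ and $\rho=\rho(S)>0$. For all other $S$, the sum in Lemma 2 is zero. Write $v=c_j(S)-s$ and $w_l=R_{jl}(S-l)x_l(S)$, so that $c_j(S-l)-s=v+w_l$. Since $\varphi$ is odd, and concave on $[0,\infty)$,

$$\Big|f(S-l)-\varphi\Big(\frac{v+w_l}\rho\Big)\Big|\le\tau\Big(1-\frac{\rho(S-l)}\rho\Big)\le\tau\frac{G_{jl}^2}{\rho^2}.$$

As $|u_l|\le\kappa$, it follows that

$$\sum_{l\in S}u_l(S-l)\big(f(S-l)-f(S)\big)\ge\sum_{l\in S}u_l(S-l)\Big[\varphi\Big(\frac{v+w_l}\rho\Big)-\varphi\Big(\frac v\rho\Big)\Big]-\kappa\tau.$$

Every term of the sum on the right is nonnegative, because $u_l(S-l)w_l\ge0$.

Suppose now that $S$ is diffuse, satisfies the conditions of $E_\delta$, and has $\operatorname{sign}c_j(S)=s$. If $|\beta_l|\le\theta\rho$, both arguments of $\varphi$ lie in $[-\tau,\tau]$, and $|\psi(c_l(S-l))|=1$. The corresponding term is

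$$\frac{R_{jl}(S-l)^2\,|x_l|}{\rho^2}\ge\frac{\beta_l^2}{2\kappa^2\rho^2}.$$

These terms sum to at least $1/(8\kappa^4)$. Lemma 2 therefore gives

$$\frac{1}{8\kappa^4}\,\mathbb P\big(E_\delta,\ T\text{ diffuse},\ \operatorname{sign}c_j(T)=s\big)-\kappa\tau\le C\tau.$$

Summing over $s$ proves (10).

### B.5 Non-Diffuse Supports

Suppose that $E_\delta$ holds and $T$ is not diffuse. We have $\sum_lG_{jl}\beta_l\ge\rho^2/\kappa$. By Cauchy–Schwarz, the indices with $|\beta_l|\le\theta\rho$ contribute at most $\rho^2/(2\kappa)$. The remaining indices satisfy $\sum|\beta_l|\le\kappa^2\rho/\theta$. Hence some $h^*\in T$ satisfies

$$|\beta_{h^*}|>\theta\rho,\qquad|G_{jh^*}|\ge\frac{\theta\rho}{2\kappa^3}.\tag{13}$$

At most $n_0=4\kappa^6/\theta^2$ indices $l\in T$ have $|G_{jl}|\ge|G_{jh^*}|$.

Let $H$ consist of the $\lceil\Lambda/p\rceil$ indices $l\ne j$ with the largest $|G_{jl}|$. The sets $U=T\cap H$ and $B=T\setminus H$ are independent. Choose $\Lambda=\Lambda(\theta,\kappa)$ so that, for large $k$,

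$$n_0<\#U\le2\Lambda\tag{14}$$

holds with probability at least $1-\theta$. Condition (14) forces $h^*\in U$.

By Lemma 1.1,

$$\mathbb E\Big[\sum_{h,h'\in U,\ h\ne h'}R_{hh'}(B)^2\ \Big|\ B\Big]\le p^2\,\#H\,\kappa\Big(1+\frac{\#H}{2k}\Big)\to0.$$

Thus, with probability $1-o(1)$,

$$|R_{hh'}(B)|\le\delta\quad\text{for all distinct }h,h'\in U.\tag{15}$$

For $\#B\le3k/2$, define the following numbers, which depend only on $B$:

$$g_h=\frac{R_{jh}(B)\,c_h(B)}{d_h(B)}\quad(h\in H),\qquad t=c_j(B)-\operatorname{sign}c_j(B).$$

Assume $E_\delta$ and (13)–(15). Below, the constants in $O(\cdot)$ depend only on $\Lambda$ and $\kappa$, and $\mathbf x$, $\boldsymbol\beta$, $\rho$ are evaluated at $T$. For $h\in U$, (4) gives

$$c_h(B)=d_h(B)x_h+O(\delta),\qquad R_{jh}(B)=d_h(B)\beta_h+O(\delta\rho)=O(\rho).$$

Therefore

$$g_h=R_{jh}(B)x_h+O(\delta\rho),\qquad|g_{h^*}|\ge\frac{\theta\rho}{2\kappa}-O(\delta\rho).$$

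Again by (4), $c_j(B)-c_j(T)=\sum_{h\in U}R_{jh}(B)x_h=O(\rho)=O(\delta)$. For small $\delta$, the numbers $c_j(B)$ and $c_j(T)$ thus have the same sign, and

$$\sum_{h\in U}g_h-t=\operatorname{sign}c_j(T)-c_j(T)+O(\delta\rho)=O(\delta\rho).$$

Choose $\delta$ small enough in terms of $\theta$, $\Lambda$ and $\kappa$. Then

$$\Big|\sum_{h\in U}g_h-t\Big|<5^{-2\Lambda-1}|g_{h^*}|\le5^{-\#U-1}\max_{h\in U}|g_h|.$$

Lemma 3, applied conditionally on $B$, gives

$$\mathbb P(E_\delta,\ T\text{ not diffuse})\le1/e+\theta+o(1).$$

With (9) and (10), we obtain $\limsup\pi_k(\tilde{\mathcal S})\le1/e+C\theta$. Letting $\theta\to0$ completes the proof. □

## C Proof of Theorem 2

Fix $j$ and $s\in\{-1,1\}$. Put $\zeta(S)=s\,c_j(S)-\sqrt{d_j(S)}$ and $f_s=\mathbb 1_{\zeta>0}$. We first prove that

$$\mathbb E\Big[\mathbb 1_{\#T\le2k}\sum_{l\in T}|\psi(c_l(T-l))|\,|f_s(T-l)-f_s(T)|\Big]\le Ck^{3/4}.\tag{16}$$

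We use Lemma 2 with $u_l(S)=s\operatorname{sign}(R_{jl}(S))\,\psi(c_l(S))$ for $\#S<2k$, and $u_l(S)=0$ otherwise. Here $\operatorname{sign}0=0$.

*Bound on $V$.* Let $\#S\le2k$ and $S'=S-l-m$. Suppose that adding $m$ to $S'$ changes the sign of $R_{jl}$, and that adding $l$ changes the sign of $R_{jm}$. By (12), both $R_{jl}(S')$ and $R_{jm}(S')$ are then nonzero, and

$$|R_{jl}(S')|\le\frac{|r_{lm}R_{jm}(S')|}{d_m(S')},\qquad|R_{jm}(S')|\le\frac{|r_{lm}R_{jl}(S')|}{d_l(S')}.$$

This gives $r_{lm}^2\ge d_l(S')d_m(S')$, contradicting Lemma 1.2. (The same sign property underlies the cube orientations of Stickney and Watson [16].)

At least one of the two signs is therefore unchanged, and Lemma 1.5 gives $|\Delta_{lm}\Delta_{ml}|\le C|r_{lm}|$. By Lemma 1.4 and Cauchy–Schwarz, $V(S)\le Ck^{3/2}$. Larger sets are negligible as in Section B.4, so $\mathbb EV(T)\le Ck^{3/2}$.

*Signs of the increments.* Let $\#S\le2k$, $l\in S$ and $R=R_{jl}(S-l)$. By (4) and (5), $0\le d_j(S-l)-d_j(S)\le\kappa R^2$. Since $d_j(S-l)\ge1/\kappa$,

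$$\big|\zeta(S-l)-\zeta(S)-sR\,x_l(S)\big|\le\kappa^{3/2}R^2.$$

If $R=0$, then $f_s(S-l)=f_s(S)$. If $u_l(S-l)\ne0$, then $|x_l(S)|>1/(4\kappa)$. In that case $\zeta(S-l)-\zeta(S)$ has the sign of $u_l(S-l)$, unless $|R|>1/(4\kappa^{5/2})$. By (5) and Lemma 1.3, this exception concerns at most $C$ indices $l$.

The random variable in (16) is thus at most $C+\sum_{l\in T}u_l(T-l)(f_s(T-l)-f_s(T))$. Lemma 2 proves (16).

*Conclusion.* Let $\mathcal A$ consist of the sets in $\mathcal F$ that are supports of points of $\mathcal S_{\rm SBR}$, and put $J(S)=\{j\notin S:S+j\in\mathcal A\}$.

If $i\in T$ and $i,j\in J(T-i)$, then both $T$ and $T-i+j$ belong to $\mathcal A$. By (2) and Assumption 2,

$$|c_j(T)|\le\sqrt{d_j(T)},\qquad|c_j(T-i)|>\sqrt{d_j(T-i)}.$$

Hence $f_s(T-i)\ne f_s(T)$ for some $s$. Moreover, $|\psi(c_i(T-i))|=1$ because $T\in\mathcal F$.

By (16), Lemma 4.2 applies with $D=Ck^{3/4}$, and gives $\mathbb P(T+j\in\mathcal A)\le Ck^{-1/8}$. The theorem follows from Lemma 4.1, Proposition 1 and (6). □

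## D Proof of Theorem 3

### D.1 Construction

Set

$$\gamma=\frac{1-1/\kappa}{3k},\qquad Q=k^3,\qquad\varepsilon=\frac\gamma{2Q},\qquad d=1-\varepsilon^2,\qquad m=\lfloor1/p\rfloor.$$

Partition $\mathbb I_N$ into a single index $q$, a block $B_0$ of size $m$, and blocks $B_1,\dots,B_Q$ of size at most $\lceil N/Q\rceil$. Some of the latter may be empty.

Choose vectors $\mathbf v_0,\dots,\mathbf v_Q$ of squared norm $\gamma$ such that

$$\langle\mathbf v_0,\mathbf v_r\rangle=\varepsilon,\qquad\langle\mathbf v_r,\mathbf v_{r'}\rangle=\varepsilon^2\qquad(r,r'\ge1,\ r\ne r').$$

This Gram matrix is strictly diagonally dominant, so the vectors exist and are linearly independent.

For each block, choose unit vectors $\mathbf w_i$ with pairwise inner products of modulus at most $\gamma/2$. Normalized random sign vectors achieve this in dimension $O(\gamma^{-2}\log N)$, by Hoeffding's inequality. Place these families in mutually orthogonal spaces, all orthogonal to the $\mathbf v_r$. Define

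$$\mathbf a_i=\mathbf v_r+\sqrt{1-\gamma}\,\mathbf w_i\qquad(i\in B_r),$$

and let $\mathbf a_q$ be a unit vector orthogonal to all the vectors above.

Distinct indices in the same block have $G_{il}\in[\gamma/2,3\gamma/2]$. All other off-diagonal entries lie in $[0,\varepsilon]$. By Gershgorin's theorem, the Gram matrix of any $2k$ columns has spectrum in $[1-3k\gamma,1+3k\gamma]\subseteq[1/\kappa,\kappa]$. Assumption 1 thus holds.

Put $b=1+\gamma/4$ and $\lambda=1/2$. Choose $\mathbf y$ in the span of $\mathbf a_q,\mathbf v_0,\dots,\mathbf v_Q$ such that

$$\langle\mathbf a_i,\mathbf y\rangle=\begin{cases}b&\text{if }i\in B_0,\\ \varepsilon b+d^{1/4}&\text{if }i\in B_r,\ r\ge1,\\ d^{1/8}&\text{if }i=q.\end{cases}$$

The ambient dimension is at most $Ck^5\log N$. Projecting onto the range of $\mathbf A$ changes $F_0$ by a constant and ensures $M\le N$.

Call $S$ *typical* if $q\notin S$, $2\le\#S<2k$, and $S$ meets each of $B_1,\dots,B_Q$ at most once. These blocks contain at most $N^2/(2Q)$ pairs in total, and $p^2N^2/(2Q)=1/(2k)$. Hence $\omega$ is typical with probability $1-o(1)$.

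### D.2 The Sets $\tilde{\mathcal S}$ and $\mathcal S_{\rm CW}$

Let $S$ be typical with $S\cap B_0=\{h\}$, and put $n=\#S-1$. Substitution in the normal equations gives

$$x_l(S)=d^{-3/4}\quad(l\in S-h),\qquad x_h(S)=b-\varepsilon nd^{-3/4}.$$

For $j\notin S$, we find

$$c_j(S)=\begin{cases}d^{1/8}&\text{if }j=q,\\ (1-G_{jh})\,x_h&\text{if }j\in B_0,\\ d^{1/4}&\text{if the block of }j\text{ does not meet }S,\\ d^{1/4}-(G_{jl}-\varepsilon^2)\,d^{-3/4}&\text{if }j\text{ shares its block with }l\in S-h.\end{cases}$$

We have $k\varepsilon=o(\gamma)$, and $(1-G_{jh})x_h\le1-\gamma/4$ for $j\in B_0-h$. For large $k$, it follows that

$$1<d^{-3/4}<x_h,\qquad0<c_j(S)<c_q(S)<1\quad(j\notin S+q).$$

Thus $\mathbf x(S)\in\tilde{\mathcal S}$. The partial support CW test selects some $l\in S-h$ for deletion and $q$ for insertion.

The matrix $\mathbf R(\{h\})$, restricted to $S-h$, equals $d\,\mathbf I$. Hence $d_l(S-l)=d$. The fit on $S-l$ is given by the formulas above and has no zero coefficient. Deleting $l$ therefore changes $F_0$ by $(d^{-1/2}-1)/2>0$.

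Inserting $q$ changes $F_0$ by $(1-d^{1/4})/2>0$. Since $\mathbf a_q$ is orthogonal to the other columns, the swap changes $F_0$ by the sum of these two numbers. So $\mathbf x(S)\in\mathcal S_{\rm CW}$.

Finally, $\mathbb P(\#(\omega\cap B_0)=1)=mp(1-p)^{m-1}\to1/e$. Both rates thus have lower limit at least $1/e$.

### D.3 The Set $\mathcal S_{\rm L}$ and Conclusion

Let $\nu=\sqrt{\min\{m,k\}}$, which tends to infinity. With probability $1-o(1)$, the set $\omega$ is typical and has at most $\nu$ elements in $B_0$. For such a set $S$ and every index $i$,

$$\sum_{l\in S-i}|G_{il}|\le2\nu\gamma=o(1),\qquad|\langle\mathbf a_i,\mathbf y\rangle-1|\le\gamma.$$

By the normal equations, all $x_i(S)$ with $i\in S$ and all $c_j(S)$ with $j\notin S$ equal $1+O(\nu\gamma)$.

Testing $\mathbf G$ on the indicator of $B_0$ gives $\|\mathbf A\|^2\ge1+(m-1)\gamma/2$. Hence $\sqrt L\ge1+\nu^2\gamma/C$, where $\nu^2\gamma\le1$. Since $\nu\to\infty$, the inequalities defining $\mathcal S_{\rm L}$ hold strictly for large $k$. This proves $\pi_k(\mathcal S_{\rm L})\to1$.

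For each $k$, we have used finitely many strict inequalities involving $\lambda$ (for $\mathcal S_{\rm L}$ it suffices to consider $L=\|\mathbf A\|^2$). A small change of $\lambda$ preserves them and enforces Assumption 2. Theorems 1 and 2 then supply the matching upper bounds. □

## E Proof of Theorem 4

By (9), (10), (13) and Proposition 1, it suffices to show that, for every $\alpha>0$,

$$\mathbb P\Big(\max_{l\in T}|G_{jl}|\ge\alpha\rho_j(T)\Big)\to0.\tag{17}$$

Put $\eta=p+1/k$, and fix $D\ge\kappa$. Let $J=\{j:\sigma_j^2\le D\eta\}$. The matrix $\mathbf G_{JJ}$ has trace $\#J$ and rank at most $M$, so

$$\frac{(\#J)^2}M\le\sum_{i,j\in J}G_{ij}^2\le\#J\Big(1+\frac{D\eta}p\Big).$$

Thus $\#J/N\le(1+D)M/N+DM/k^2\to0$. Since $D$ is arbitrary, $\sigma_j^2/\eta\to\infty$ in probability.

Given $j$, let $I=\{l\ne j:G_{jl}^2>D\eta\}$. Lemma 1.1 gives $D\eta\,\#I\le\kappa+D\eta\,\#I/2$. Hence $\#I\le2\kappa/(D\eta)\le2k$, and so

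$$\sum_{l\in I}G_{jl}^2\le\kappa,\qquad\mathbb P(T\cap I\ne\emptyset\mid j)\le2\kappa/D.$$

Given $j$, the variable $W=\sum_{l\in T\setminus I}G_{jl}^2$ has mean $\mu\ge\sigma_j^2-\kappa p$ and variance at most $D\eta\mu$. By Chebyshev's inequality, $W/\eta\to\infty$ in probability.

We have $\rho_j(T)^2\ge W$, while $\max_{l\in T}G_{jl}^2\le D\eta$ whenever $T\cap I=\emptyset$. The upper limit of the probability in (17) is therefore at most $2\kappa/D$. Letting $D\to\infty$ completes the proof. □
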